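\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Pow}{\mathsf{Pow}}
\newcommand{\EL}{\mathsf{ExpLog}}
\newcommand{\sdpl}{\mathsf{SDPL}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Non-commuting derivatives in a simple differential programming language: an analytic model and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cruttwell, Gallagher and Pronk interpret Abadi and Plotkin's language without using two of the axioms for reverse derivatives, [RD.6] and [RD.7]. We study these axioms in models that consist of continuous partial real functions and contain the polynomials. There [RD.6] is automatic, but [RD.7], the symmetry of mixed partials, is not. The analytic functions built from constants, sums, products and powers carry exactly one derivative satisfying the other axioms. It is the power rule with the exponent treated as a constant, and its partials do not commute.

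This model limits what the other axioms can do for the operational semantics. A deterministic evaluator that is sound for it must read $2^{\Omega(k)}$ reals from its primitives to compute certain derivatives of order $k$ of a product of two functions of two variables. With [RD.7], polynomially many suffice. For an explicit class of two-variable terms, derivatives at the origin are computable in polynomial time in ordinary calculus and are \#P-hard in the model.
\end{abstract}

\section{Introduction}

Once differentiation is a primitive of a programming language, the laws of calculus become the rules by which programs are optimised. It then matters which laws an implementation depends on, and how much efficiency each of them provides.

Two developments make these questions precise. Abadi and Plotkin \cite{AP} give a first-order language with conditionals, recursion and reverse derivatives. Cruttwell, Gallagher and Pronk \cite{CGP}, building on reverse differential categories \cite{RDC}, interpret this language in reverse differential restriction categories with joins. They observe that the interpretation does not use the axioms [RD.6] and [RD.7], and they call a category \emph{basic} if these two are not required. They then propose optimisations based on [RD.6]. They suggest that [RD.7], the symmetry of mixed partial derivatives, may also be useful, but leave its effect on efficiency open.

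In the present paper we show that the two axioms behave very differently, and that for derivatives of high order [RD.7] makes the difference between polynomial and exponential cost. We work with \emph{real models}: basic categories whose maps are continuous partial functions between the spaces $\RR^n$, with open domains, and which contain the polynomials. In these models the derivative depends only on the function, and not on a program that computes it. In Section~\ref{sec:real} we show that every real model satisfies [RD.6].

In Section~\ref{sec:pow} we construct a real model that does not satisfy [RD.7]. It comes from a familiar mistake, the rule
\begin{equation}\label{eq:rule}
  \delta(u^v)=v\,u^{v-1}\,\delta u ,
\end{equation}
applied even when $v$ is not constant. Thus $\delta(x^x)=x^x$ and $\delta(e^x)=0$. One would expect this rule to give different answers on two expressions for the same function. It never does, for expressions built from real constants, sums, products and powers with positive base. Moreover, it is the \emph{only} basic derivative on the resulting category $\Pow$ (Theorem~\ref{thm:pow}). Symmetry fails in $\Pow$ as badly as possible: the mixed partials of a function up to any given order, taken in all their orderings, can be prescribed independently at finitely many points. Consequently every terminating computation in any real model can be reproduced in $\Pow$ (Corollary~\ref{cor:universal}).

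In Section~\ref{sec:cost} we use $\Pow$ to prove lower bounds. Fix the number $n\ge2$ of variables and let $k$ be the order of a mixed partial derivative.
\begin{itemize}
\item In a real model with [RD.7], Taylor arithmetic differentiates a straight-line program with primitives of bounded arity at a cost polynomial in $k$ (Proposition~\ref{prop:taylor}).
\item Every deterministic evaluator that is sound for $\Pow$ must, for suitable derivatives of a product $F\cdot G$, read $2^{\Omega(k)}$ reals from its primitives. For $n\geq3$ the bound is $2^{(1-2/n)k}$, and $2^{k+1}$ reals always suffice (Theorem~\ref{thm:query}). This bound is unconditional.
\item Take terms in two variables whose constants are $0,\pm1$ and whose bases equal $1$ at the origin. Their ordinary derivatives at the origin are computable in polynomial time. Their derivatives under (\ref{eq:rule}) are \#P-hard to compute, and under the exponential time hypothesis the optimal dependence on $k$ is $2^{\Theta(k)}$ (Theorem~\ref{thm:time}).
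\end{itemize}
An optimisation that is justified without [RD.7] is sound in $\Pow$. So no combination of such optimisations, including those based on [RD.6], achieves the polynomial bound.

The closest earlier work on non-standard derivatives is that of Vienney \cite{Vie}, who constructs algebra modalities with infinitely many deriving transformations. His examples come from free rigs with an endofunction, and they satisfy the symmetry axiom. Ours consist of analytic functions, so the difficulty is to respect every identity that happens to hold between them. For this we use Ax's theorem \cite{Ax}, in a tower argument of the kind used for Risch's structure theorem \cite{Ris}. Operators satisfying the chain rule on spaces of differentiable functions are studied by K\"onig and Milman \cite{KM}. Symmetry is one of the axioms in Plotkin's equational theory of partial differentiation \cite{Plo}, while structures satisfying only the first-order axioms are studied in \cite{CCGZ}.

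The link between non-commuting derivations, iterated integrals and shuffles of words goes back to Chen \cite{Che} and Fliess \cite{Fli}. Clemente \cite{Cle} studies it algorithmically, and shows that iterated non-commuting polynomial derivations can be evaluated in PSPACE. Deciding whether a word is a shuffle of several others is NP-complete \cite{Man,WH}, and our use of balanced words to control a shuffle is in the spirit of those reductions. Ordinary mixed partials are known to be \#P-hard when the number of variables is unbounded \cite{Val}. Our lower bounds hold with two variables, where ordinary derivatives are easy.

\section{Background: Categories, language and transcendence}

\subsection{Reverse differential restriction categories}

A restriction category \cite{CL} assigns to each map $f$ an idempotent $\overline f$ that records its domain of definition. In the following definition, and only there, composition is written in diagrammatic order.

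\begin{definition}[\cite{CGP}]
A \textbf{reverse differential restriction category} is a Cartesian left additive restriction category with an operation sending $f:A\to B$ to $R[f]:A\times B\to A$, subject to the following axioms. Here $D[f]:=(\iota_0\times1)R[R[f]]\pi_1$, and $\mathsf{ex}$ exchanges the two middle factors of $(A\times A)\times(A\times A)$.
\begin{description}
\item[{[RD.1]}] $R[f+g]=R[f]+R[g]$ and $R[0]=0$;
\item[{[RD.2]}] $\langle a,b+c\rangle R[f]=\langle a,b\rangle R[f]+\langle a,c\rangle R[f]$ and $\langle a,0\rangle R[f]=\overline{af}\,0$;
\item[{[RD.3]}] $R[\pi_j]=\pi_1\iota_j$;
\item[{[RD.4]}] $R[\langle f,g\rangle]=(1\times\pi_0)R[f]+(1\times\pi_1)R[g]$;
\item[{[RD.5]}] $R[fg]=\langle\pi_0,\langle\pi_0f,\pi_1\rangle R[g]\rangle R[f]$;
\item[{[RD.6]}] $\langle1\times\pi_0,0\times\pi_1\rangle(\iota_0\times1)R[R[R[f]]]\pi_1=(1\times\pi_1)R[f]$;
\item[{[RD.7]}] $D[D[f]]=\mathsf{ex}\,D[D[f]]$;
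\item[{[RD.8]}] $\overline{R[f]}=\overline f\times1$;
\item[{[RD.9]}] $R[\overline f]=(\overline f\times1)\pi_1$.
\end{description}
An operation satisfying all of these except possibly [RD.6] and [RD.7] is a \textbf{basic reverse derivative}.
\end{definition}

\subsection{The language}

The language $\sdpl$ of \cite{AP,CGP} has real constants, sums, tuples, \texttt{let}, conditionals, loops, operation symbols, and terms $v.\rd(x.m)(a)$. Its extension $\sdpl^+$ adds recursive definitions. Both are interpreted in \cite{CGP} in any category with joins and a basic reverse derivative. In an environment $\gamma$, the term $v.\rd(x.m)(a)$ denotes the $x$-component of $R[\den m]((\gamma,a),v)$.

We take the signature to consist of some \emph{primitive} symbols $\op$ together with their formal derivatives $\op_R,\op_{RR},\dots$. An interpretation chooses a map for each primitive, and the remaining symbols are interpreted by applying $R$. The operational semantics is an inductively defined relation. It refers to the interpretation only by evaluating operation symbols and predicates at given values.

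\subsection{Ax's theorem}

\begin{theorem}[{\cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $M$ be a field of characteristic $0$ with derivations $\partial_1,\dots,\partial_n$ whose common field of constants is $C$. Let $y_1,\dots,y_m,z_1,\dots,z_m\in M^\times$ satisfy $\partial_iz_j=z_j\partial_iy_j$ for all $i,j$. If the $y_j$ are $\mathbb Q$-linearly independent modulo $C$, then
\[
\trdeg_C C(y,z)\ \ge\ m+\operatorname{rank}(\partial_iy_j).
\]
\end{theorem}

We apply this to the fraction field $M$ of the ring of germs of real analytic functions at a point of $\RR^n$. The derivations are the ordinary partial derivatives, and $C=\RR$. Under the hypotheses of the theorem we then have
\begin{equation}\label{eq:ax}
\trdeg_\RR\RR(x_1,\dots,x_n,y,z)\ \ge\ m+n .
\end{equation}
To see this, let $\rho$ be the rank, and choose $n-\rho$ coordinates whose gradients, together with those of the $y_j$, span $M^n$. An element algebraic over $\RR(g_1,\dots,g_p)$ has its gradient in the $M$-span of the gradients of the $g_l$. Hence the chosen coordinates are algebraically independent over $\RR(y,z)$.

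\section{Real models}\label{sec:real}

\begin{definition}
A \textbf{function category} is a category $\X$ whose objects are the spaces $\RR^n$, $n\geq0$, and whose maps are continuous partial functions with open domains, such that:
\begin{enumerate}
\item $\X$ contains all polynomial maps and is closed under pairing;
\item a partial function with open domain lies in $\X$ whenever it agrees with a map of $\X$ near each point of its domain.
\end{enumerate}
A \textbf{real model} is a function category with a basic reverse derivative.
\end{definition}

Here $\overline f$ is the identity on $\dom f$, addition is pointwise, and joins are unions. Every real model therefore interprets $\sdpl^+$, with any pair of disjoint open sets serving as a predicate. The standard model consists of the smooth partial functions with the usual reverse derivative.

\begin{definition}
A \textbf{system of partials} on a function category $\X$ consists of operators $\delta_1,\dots,\delta_n$ on $\X(\RR^n,\RR)$, for each $n$, such that:
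\begin{description}
\item[(P1)] $\dom\delta_if=\dom f$, and $\delta_i$ commutes with restriction to open sets;
\item[(P2)] $\delta_i=\partial/\partial x_i$ on polynomials;
\item[(P3)] $\delta_i\bigl(g(f_1,\dots,f_m)\bigr)=\sum_j(\delta_jg)(f_1,\dots,f_m)\,\delta_if_j$ for $m\geq1$.
\end{description}
\end{definition}

Taking $g$ to be a polynomial shows that each $\delta_i$ is $\RR$-linear and obeys the Leibniz rule.

\begin{proposition}\label{prop:partials}
On any function category, the formula
\begin{equation}\label{eq:R}
R[f](x,w)_i=\sum_j w_j\,\delta_if_j(x)\qquad(x\in\dom f)
\end{equation}
gives a bijection between systems of partials and basic reverse derivatives. Every real model satisfies [RD.6]. It satisfies [RD.7] if and only if $\delta_i\delta_l=\delta_l\delta_i$ for all $i,l$.
\end{proposition}

\begin{proof}
Let $R$ be a basic reverse derivative. By [RD.8] and [RD.2], for $x\in\dom f$ the map $R[f](x,-)$ is total and additive. It is continuous, hence linear. Write $R[f](x,w)=J_f(x)^Tw$, and for scalar $f$ put $\delta_if(x)=R[f](x,1)_i$.

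By [RD.4], the rows of $J_f$ are the $J_{f_j}$, which gives (\ref{eq:R}). Axiom [RD.5] says that $J_{g\circ f}(x)=J_g(f(x))J_f(x)$, which gives (P3). Together with [RD.8] and [RD.9] it gives (P1). By [RD.3] and [RD.1], projections have their usual Jacobians and $J$ is additive. A constant map factors through $\RR^0$, so its Jacobian is zero.

For (P2) it remains to treat multiplication. Let $\ell_\lambda(x)=\lambda x$. Applying $\delta_1$ to $\ell_\lambda(x+y)=\ell_\lambda(x)+\ell_\lambda(y)$ shows that $\delta_1\ell_\lambda$ is a constant, say $\sigma(\lambda)$. Since $\ell_{\lambda+\lambda'}=\ell_\lambda+\ell_{\lambda'}$, $\ell_{\lambda\lambda'}=\ell_\lambda\circ\ell_{\lambda'}$ and $\ell_1=1$, the map $\sigma$ is a ring endomorphism of $\RR$. It is therefore the identity. Now let $\mu(x,y)=xy$. The chain rule for $\mu(-,b)=\ell_b$ gives $\delta_1\mu(a,b)=b$, and likewise $\delta_2\mu(a,b)=a$. This proves (P2).

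Conversely, given a system of partials, define $R$ by (\ref{eq:R}). Axioms [RD.2] and [RD.8] are immediate. Axioms [RD.1], [RD.3], [RD.4], [RD.5] and [RD.9] are the statements about $J$ listed above, and these follow from (P1)--(P3).

Finally, applying (\ref{eq:R}) twice gives
\[
R[R[f]]((x,w),v)=\bigl(H(x,w)^Tv,\ J_f(x)v\bigr),\qquad
H(x,w)_{il}=\sum_jw_j\,\delta_l\delta_if_j(x).
\]
This is linear in $v$. So the $v$-component of its reverse derivative in the direction $(0,q)$ is $J_f(x)^Tq=R[f](x,q)$, which is [RD.6]. Also $D[f](x,v)=J_f(x)v$, and so
\[
D[D[f]]((x,v),(v',v''))=\sum_{i,l}\delta_l\delta_if(x)\,v_iv'_l+J_f(x)v''.
\]
Axiom [RD.7] says that this expression is symmetric in $v$ and $v'$.
\end{proof}

\begin{corollary}\label{cor:unary}
Suppose that every map of a real model is, locally, obtained by composition and pairing from polynomials and maps $\RR\to\RR$ of the model. Then [RD.7] holds.
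\end{corollary}

\begin{proof}
The commutator $[\delta_i,\delta_l]$ is a derivation that vanishes on coordinates and constants. For unary $g$, (P3) gives $[\delta_i,\delta_l]\,g(f)=(\delta_1g)(f)\,[\delta_i,\delta_l]f$. The result follows by induction.
\end{proof}

We will need some notation for higher derivatives. For a word $\omega=i_1\cdots i_k$ over $\{1,\dots,n\}$, put $\delta_\omega f=\delta_{i_k}(\cdots\delta_{i_1}f)$. The term $1.\rd(x_i.m)(x_i)$ denotes $\delta_i\den m$, so $\delta_\omega$ is expressed in the language by $k$ nested uses of $\rd$. Writing $\omega|S$ for the subword on a set $S$ of positions, the Leibniz rule gives
\begin{equation}\label{eq:leibniz}
\delta_\omega(f_1\cdots f_r)=\sum_{(S_1,\dots,S_r)}\ \prod_j\delta_{\omega|S_j}f_j .
\end{equation}
The sum is over the ordered partitions of the positions of $\omega$ into $r$ possibly empty sets.

\begin{lemma}\label{lem:coords}
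Write the argument of the $j$-fold reverse derivative $R^j[f]$ as $(x,b)$, with $x\in\dom f$. Every coordinate of $R^j[f](x,b)$ is a linear combination of the numbers $\delta_\alpha f_l(x)$ with $|\alpha|\le j$. Its coefficients are polynomials in $b$ that do not depend on $f$ or on the model. Conversely, for each $l$ and each $\alpha$ of length $j$, some coordinate of $R^j[f](-,b)$ equals $\delta_\alpha f_l$, for a suitable $b$ independent of $f$.
\end{lemma}

\begin{proof}
Both statements follow from (\ref{eq:R}) by induction on $j$. For the second, extend $b$ at each step by the unit vector that selects the coordinate found at the previous step.
\end{proof}

\section{A model from the power rule}\label{sec:pow}

\textbf{Power terms} and \textbf{exp-log terms} are given respectively by the grammars
\[
t:=x_i\mid r\mid t+t\mid t\cdot t\mid t^{\,t}
\qquad\text{and}\qquad
t:=x_i\mid r\mid t+t\mid t\cdot t\mid\exp t\mid\log t ,
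\]
where $r\in\RR$. A term is defined at a point when all its subterms are defined there and all bases and arguments of $\log$ are positive. It denotes an analytic function on an open set. Let $\Pow$ and $\EL$ be the function categories of maps whose components are locally denoted by power terms and by exp-log terms, respectively. Since $u^v=\exp(v\log u)$, we have $\Pow\subseteq\EL$. Note that $\Pow$ contains division and the exponential function.

\subsection{Derivatives of exponentials and logarithms}

For real $c\ne0$, define an operation $\partial_i^c$ on exp-log terms. It follows the usual rules for constants, variables, sums and products, together with
\[
\partial_i^c\exp u=c\,\exp(u)\,\partial_i^cu,\qquad
\partial_i^c\log u=\frac{\partial_i^cu}{c\,u},
\]
where $1/u$ stands for $\exp(-\log u)$.

\begin{lemma}\label{lem:welldefined}
If an exp-log term $t$ vanishes near a point $a$, then so does $\partial_i^ct$.
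\end{lemma}

\begin{proof}
We work in the fraction field $M$ of analytic germs at $a$. Let $\theta_1,\dots,\theta_N$ be the germs of the subterms of $t$ of the form $\exp u$ or $\log u$, with inner subterms listed first. Put $K_0=\RR(x_1,\dots,x_n)$ and $K_j=K_{j-1}(\theta_j)$. If $\theta_j=\exp u$, let $(y_j,z_j)=(u,\theta_j)$. If $\theta_j=\log u$, let $(y_j,z_j)=(\theta_j,u)$. In both cases $u\in K_{j-1}$ and $z_j=e^{y_j}$.

We extend $\partial/\partial x_i$ from $K_0$, one step at a time, to a derivation $d:K_N\to M$ such that
\begin{equation}\tag{$E_j$}
dz_j=c\,z_j\,dy_j\qquad\text{for all }j.
\end{equation}
Suppose that $d$ has been defined on $K_{j-1}$ and satisfies $(E_l)$ for $l<j$. If $\theta_j$ is transcendental over $K_{j-1}$, we may choose $d\theta_j$ freely. Since $c\neq0$, we can choose it so that $(E_j)$ holds.

If $\theta_j$ is algebraic over $K_{j-1}$, then $d$ extends uniquely to $K_j$, and we must verify $(E_j)$. Let $T$ be the set of $l<j$ for which $\theta_l$ is transcendental over $K_{l-1}$. Then $\trdeg_\RR K_j=n+|T|$. By (\ref{eq:ax}), the $|T|+1$ germs $y_l$ with $l\in T\cup\{j\}$ are $\mathbb Q$-linearly dependent modulo $\RR$. So there are integers $q_l$, not all zero, and $\gamma\in\RR$ with
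\[
\sum_{l\in T\cup\{j\}}q_ly_l=\gamma,\qquad\text{and hence}\qquad
\prod_{l\in T\cup\{j\}}z_l^{q_l}=e^\gamma .
\]
Let $h$ be the largest index with $q_h\ne0$. Then $y_h$ and $z_h^{q_h}$ lie in $K_{h-1}$, so $\theta_h$ is algebraic over $K_{h-1}$. Thus $h\notin T$, which means that $q_j\ne0$. Applying $d$ to the two relations gives
\[
\sum_lq_l\Bigl(\frac{dz_l}{z_l}-c\,dy_l\Bigr)=0 .
\]
The summands with $l<j$ vanish, so $(E_j)$ holds.

By induction on subterms, $d$ sends the germ of each subterm $u$ of $t$ to the germ of $\partial_i^cu$. The germ of $t$ is zero, and therefore so is the germ of $\partial_i^ct$.
\end{proof}

\begin{theorem}\label{thm:explog}
For each real $c\ne0$ there is exactly one system of partials $\delta^c$ on $\EL$ with $\delta^c\exp=c\cdot\exp$, and there are no other systems. All the corresponding models satisfy [RD.7].
\end{theorem}

\begin{proof}
Where $f$ is denoted by $t$, let $\delta_i^cf$ be the function denoted by $\partial_i^ct$. This is well defined, by Lemma~\ref{lem:welldefined} applied to the difference of two such terms. Conditions (P1) and (P2) are clear, and (P3) follows by induction on a term for $g$.

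Conversely, let $\delta$ be any system of partials. Differentiating $\exp(x+y)=\exp(x)\exp(y)$ in $y$ at $y=0$ gives $\delta\exp=c\cdot\exp$, where $c=(\delta\exp)(0)$. Differentiating $\exp(\log x)=x$ gives $c\,x\,(\delta\log)(x)=1$. Hence $c\ne0$, and $\delta=\delta^c$ by (P1)--(P3). The last statement follows from Corollary~\ref{cor:unary}.
\end{proof}

\subsection{Derivatives of powers}

The value $c=0$ is excluded above because of the logarithm. In the derivative of a power, however, the factor $1/c$ cancels:
\begin{equation}\label{eq:powc}
\delta_i^c(u^v)=v\,u^{v-1}\,\delta_i^cu+c\,u^v\log(u)\,\delta_i^cv .
\end{equation}

\begin{theorem}\label{thm:pow}
The category $\Pow$ has exactly one basic reverse derivative. Its partials are determined by $\delta_i(u^v)=v\,u^{v-1}\,\delta_iu$. It satisfies [RD.6] and does not satisfy [RD.7].
\end{theorem}

\begin{proof}
\emph{Existence.} For a power term $t$ and any real $c$, define a function $t_i^c$ on the domain of $t$ by recursion. Use the usual rules for constants, variables, sums and products, and use (\ref{eq:powc}) for powers. At each point $a$, the value $t_i^c(a)$ is a polynomial in $c$. For $c\ne0$ it equals $(\delta_i^cf)(a)$, where $f$ is the function denoted by $t$.

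If two power terms agree near $a$, their polynomials therefore agree for all $c\ne0$, and hence also for $c=0$. So we may define $\delta_if$ locally to be $t_i^0$. This function is again denoted by a power term, since the logarithm in (\ref{eq:powc}) has disappeared. Conditions (P1)--(P3) follow as in Theorem~\ref{thm:explog}.

\emph{Uniqueness.} Let $\delta'$ be any system of partials on $\Pow$, and let $P(x,y)=x^y$. For positive integers $p,q$, differentiating $P(x,p/q)^q=x^p$ gives $\delta'_1P(x,y)=y\,x^{y-1}$ at $y=p/q$. The identity $P(x,y)P(x,-y)=1$ extends this formula to negative rationals, and continuity extends it to all $y$.

As before, $\delta'\exp=c\cdot\exp$ for some real $c$. For fixed $a>0$ we have $P(a,y)=\exp(y\log a)$, where $\log a$ is a constant. So $\delta'_2P(a,y)=c\,a^y\log a$. In particular, the function $x\mapsto\delta_2'P(x,0)=c\log x$ lies in $\Pow$.

But $\log$ does not lie in $\Pow$. If it did, we could apply the system $\delta$ constructed above, for which $\delta\exp=0$, to the identity $\exp(\log x)=x$, and obtain $0=1$. Hence $c=0$. So $\delta'$ agrees with $\delta$ on $P$, and therefore everywhere.

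\emph{The axioms.} We have $\delta_2\delta_1P=x^{y-1}$ and $\delta_1\delta_2P=0$. Now apply Proposition~\ref{prop:partials}.
\end{proof}

Thus $\Pow$ is a model of $\sdpl^+$ whose underlying function category admits no reverse differential restriction structure. It is generated over the polynomials by one binary function. By Corollary~\ref{cor:unary}, unary functions would not have been enough.

\subsection{Every failure of symmetry occurs}

For each word $\alpha$ define a power term $I_\alpha$, the \textbf{tower} of $\alpha$, by
\[
I_\varepsilon=1,\qquad I_{i\alpha}=(1+x_i+x_i\cdot x_i)^{I_\alpha}-1 .
\]
It has size $O(|\alpha|+1)$ and denotes a total function. Towers play the role of iterated integrals. We write $[\,\cdot\,]$ for the indicator of a condition.

\begin{lemma}\label{lem:tower}
In $\Pow$, if $|\beta|\le|\alpha|$ then $\delta_\beta I_\alpha(0)=[\beta=\alpha]$.
\end{lemma}

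\begin{proof}
We use induction on $|\alpha|$, the empty word being clear. We have $I_{i\alpha}(0)=0$, and
\[
\delta_jI_{i\alpha}=[j=i]\,I_\alpha\,E,\qquad\text{where}\quad
E=(1+x_i+x_i^2)^{I_\alpha-1}(1+2x_i).
\]
Note that $E(0)=1$. For $|\beta|\le|\alpha|$, expand $\delta_\beta(I_\alpha E)(0)$ by (\ref{eq:leibniz}). By induction, a summand vanishes unless the subword given to $I_\alpha$ is $\alpha$. This forces $\beta=\alpha$ and leaves the empty word for $E$. Hence $\delta_{j\beta}I_{i\alpha}(0)=[j\beta=i\alpha]$.
\end{proof}

\begin{theorem}\label{thm:interpolation}
Let $a_1,\dots,a_N\in\RR^n$ be distinct, and let real numbers $r_{j,\alpha}$ be given for $j\le N$ and all words $\alpha$ of length at most $k$. Then there is a total function $f$ in $\Pow$ with $\delta_\alpha f(a_j)=r_{j,\alpha}$ for all $j$ and $\alpha$.
\end{theorem}

\begin{proof}
Order the words of length at most $k$ by length. By Lemma~\ref{lem:tower}, the matrix $(\delta_\beta I_\alpha(0))$ is triangular with unit diagonal. By (P3), the $\delta_i$ commute with translations. So for each $j$, a translated linear combination $f_j$ of towers has the required derivatives at $a_j$.

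Choose polynomials $p_j$ whose Taylor expansions to order $k$ are $1$ at $a_j$ and $0$ at the other points. By (P2) and (\ref{eq:leibniz}), the function $f=\sum_jp_jf_j$ is as required.
\end{proof}

\begin{corollary}\label{cor:universal}
Suppose that finitely many closed terms of $\sdpl^+$ evaluate to values under an interpretation in some real model. Then they evaluate to the same values under an interpretation in $\Pow$. The latter may be chosen with the same predicates, the same domains for all primitives, and the same polynomial primitives.
\end{corollary}

\begin{proof}
The evaluations are finite derivations, so they use finitely many values of the symbols $\op,\op_R,\op_{RR},\dots$. By Lemma~\ref{lem:coords}, these values are determined by finitely many numbers $\delta_\alpha\den{\op}_l(a)$. Keep the polynomial primitives. Replace every other primitive by a map of $\Pow$ that has the same such numbers, restricted to the original domain. Such a map exists by Theorem~\ref{thm:interpolation}. The derivations remain valid.
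\end{proof}

In particular, if a program transformation changes the value of a terminating program in some real model, then it does so in $\Pow$.

\section{Limits on operational improvements}\label{sec:cost}

We now compare the cost of evaluating $\delta_\omega$ with and without symmetry. Throughout, $k=|\omega|$.

\subsection{Evaluation with symmetry}

With [RD.7], the usual Taylor mode of automatic differentiation \cite{GW} is valid, even when the derivative is not the usual one.

\begin{proposition}\label{prop:taylor}
Fix $n$ and $p$. Consider a straight-line program in $n$ real variables, with $s$ operations of type $\RR^q\to\RR$, $q\le p$, interpreted in a real model satisfying [RD.7]. At any point of its domain, all its derivatives of order at most $k$ can be computed using $s\cdot(k+1)^{O(n+p)}$ arithmetic operations and at most $s(k+1)^p$ values of partial derivatives of the primitives.
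\end{proposition}

\begin{proof}
Repeated use of (P3) and the Leibniz rule expresses $\delta_\omega(g(f_1,\dots,f_q))(a)$ as a polynomial in the numbers $\delta_\alpha g(f(a))$ and $\delta_\alpha f_j(a)$ with $|\alpha|\le k$. This polynomial is the same in every real model, including the standard one.

When the partials commute, each of these families of numbers is the family of ordinary partials of a unique polynomial of degree at most $k$, which we call the Taylor polynomial. It follows that the Taylor polynomial of a composite is the truncated composite of the Taylor polynomials. Each operation of the program thus requires at most $(k+1)^p$ coefficients of a primitive and one truncated composition.
\end{proof}

\subsection{Derivatives as shuffles}

Let $\sh(\omega;\alpha_1,\dots,\alpha_r)$ be the number of ordered partitions $(S_1,\dots,S_r)$ of the positions of $\omega$ such that $\omega|S_j=\alpha_j$ for every $j$. It is helpful to picture $r$ readers who share out the letters of $\omega$ from left to right, with reader $j$ required to read $\alpha_j$.

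\begin{lemma}\label{lem:shuffle}
If $\sum_j|\alpha_j|=|\omega|$, then in $\Pow$
\[
\delta_\omega(I_{\alpha_1}\cdots I_{\alpha_r})(0)=\sh(\omega;\alpha_1,\dots,\alpha_r).
\]
\end{lemma}

\begin{proof}
In each summand of (\ref{eq:leibniz}), either $|S_j|<|\alpha_j|$ for some $j$, or $|S_j|=|\alpha_j|$ for all $j$. Apply Lemma~\ref{lem:tower}.
\end{proof}

The next lemma reduces any alphabet to two letters. The \emph{height} of a word over $\{1,2\}$ is its number of $1$s minus its number of $2$s. A \emph{block} is a nonempty word of height zero whose proper nonempty prefixes all have positive height. For each $q$ there are $q$ distinct blocks of length $2q+4$, namely
\[
1\,(12)^{j-1}\,1122\,(12)^{q-j}\,2\qquad(1\le j\le q).
\]
We will also use the three blocks $11212122$, $11122122$ and $11211222$ of length $8$.

\begin{lemma}\label{lem:blocks}
Let $h$ send the letters of an alphabet to distinct blocks of a common length, and extend $h$ to words by concatenation. Then
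\[
\sh(h(\omega);h(\alpha_1),\dots,h(\alpha_r))=\sh(\omega;\alpha_1,\dots,\alpha_r).
\]
\end{lemma}

\begin{proof}
Consider a partition counted on the left. At any moment reader $j$ has read a prefix of $h(\alpha_j)$. This prefix has nonnegative height, and its height is zero exactly at block boundaries. At a block boundary of $h(\omega)$ these heights sum to zero, so every reader is at a block boundary.

During one block of $h(\omega)$, therefore, each reader reads a whole number of blocks. As all blocks have the same length, a single reader reads the entire block. So the partitions counted on the left are exactly those induced by the partitions counted on the right.
\end{proof}

\subsection{A lower bound for all evaluators}

Let $F,G:\mathsf{real}^n\to\mathsf{real}$ be primitives. Consider the closed term that applies $k$ nested derivatives to $F(x)\cdot G(x)$ at the origin, and so denotes $\delta_\omega(FG)(0)$.

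An \textbf{evaluator} for this term is any deterministic procedure that accesses the interpretation only through \textbf{queries}. A query names one of the symbols $F,F_R,F_{RR},\dots,G,G_R,G_{RR},\dots$, an argument, and an output coordinate. It returns that real number. Queries may be adaptive, and all other computation is unrestricted and free. The evaluator is \textbf{sound} for a model if it returns $\delta_\omega(FG)(0)$ for all total interpretations of $F$ and $G$ in that model.

\begin{theorem}\label{thm:query}
Let $L\geq1$.
\begin{enumerate}
\item For $n\ge3$ there is a word $\omega$ of length $k=nL$ for which every evaluator sound for $\Pow$ makes at least $2^{(1-2/n)k}$ queries on some interpretation. For $n=2$ the same holds with $k=24L$ and the bound $2^{k/24}$.
\item For every $\omega$ there is an evaluator that makes at most $2^{k+1}$ queries and is sound for all real models. There is also one that makes at most $2(k+1)^n$ queries and is sound for all real models satisfying [RD.7].
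\end{enumerate}
\end{theorem}

\begin{proof}
For (2), each $\delta_\alpha F(0)$ and each $\delta_\alpha G(0)$ costs one query, by Lemma~\ref{lem:coords}. Formula (\ref{eq:leibniz}) involves at most $2^k$ subwords $\alpha$. Under [RD.7], only the number of occurrences of each letter in $\alpha$ matters.

For (1), first let $n\geq3$. Name the letters $\mathsf p,\mathsf q,\mathsf a_1,\dots,\mathsf a_{n-2}$, and put
\[
\omega=(\mathsf p\,\mathsf q\,\mathsf a_1\cdots\mathsf a_{n-2})^L .
\]
For $S\subseteq\{1,\dots,n-2\}$, let $\mathsf a_S$ list the letters $\mathsf a_i$, $i\in S$, in increasing order, and let $S'$ be the complement of $S$. For a tuple $A=(A_1,\dots,A_L)$ of such sets, put
\[
\alpha_A=\mathsf p\,\mathsf a_{A_1}\cdots\mathsf p\,\mathsf a_{A_L},\qquad
\beta_A=\mathsf q\,\mathsf a_{A_1'}\cdots\mathsf q\,\mathsf a_{A_L'} .
\]
There are $\rho=2^{(n-2)L}$ tuples, and we claim that
\begin{equation}\label{eq:identity}
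\sh(\omega;\alpha_A,\beta_B)=[A=B].
\end{equation}
The first reader must take every $\mathsf p$, and the second must take every $\mathsf q$. So $\mathsf a_{A_j}$ and $\mathsf a_{B_j'}$ are both read within the $j$th period of $\omega$, and together they must use each $\mathsf a_i$ of that period exactly once. This is possible only if $A_j=B_j$, and then in exactly one way.

For $n=2$, take the words just constructed for three letters and encode them with blocks of length $8$. By Lemma~\ref{lem:blocks}, (\ref{eq:identity}) still holds, now with $k=24L$ and $\rho=2^L$.

By Theorem~\ref{thm:interpolation}, there are total functions $F_A,G_B$ in $\Pow$ with
\[
\delta_\gamma F_A(0)=[\gamma=\alpha_A],\qquad\delta_\gamma G_B(0)=[\gamma=\beta_B]
\]
for all words $\gamma$ of length at most $k$. By (\ref{eq:leibniz}) and (\ref{eq:identity}), we have $\delta_\omega(F_AG_B)(0)=[A=B]$. So the spans $V$ of the $F_A$ and $W$ of the $G_B$ have dimension $\rho$, and $(F,G)\mapsto\delta_\omega(FG)(0)$ is a nondegenerate pairing between them.

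Run a sound evaluator on $F=G=0$. Every answer is $0$, and the output is $0$. Suppose that it makes $q_F$ queries about $F$ and $q_G$ queries about $G$, with $q_F+q_G<\rho$. By Lemma~\ref{lem:coords}, each query is a linear functional of the function concerned. The common kernels $V_0\subseteq V$ and $W_0\subseteq W$ of these functionals satisfy $\dim V_0+\dim W_0>\rho$, so they are not orthogonal.

Choose $F\in V_0$ and $G\in W_0$ with $\delta_\omega(FG)(0)\ne0$. On this interpretation the evaluator receives the same answers, and so it again returns $0$. This contradicts soundness.
\end{proof}

For large $n$ the base of the lower bound approaches the base $2$ of the upper bound. We have not tried to optimise the constant $1/24$.

\subsection{A lower bound for explicit programs}

The gap does not depend on treating primitives as black boxes. Call a power term in $x_1,x_2$ \textbf{normalised} if its constants lie in $\{0,1,-1\}$ and each of its bases takes the value $1$ at the origin. The size of a term is the number of nodes in its syntax tree. We write $\partial_\omega$ for the ordinary mixed partial derivative.

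By \cite{IPZ}, the exponential time hypothesis is equivalent to the following statement: for some $\eta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\eta m})$.

\begin{theorem}\label{thm:time}
Consider inputs consisting of a normalised term $t$ of size $s$ and a word $\omega\in\{1,2\}^k$.
\begin{enumerate}
\item The ordinary derivative $\partial_\omega t(0)$ is an integer, and it is computable in time polynomial in $s$ and $k$. The derivative $\delta_\omega t(0)$ in $\Pow$ is an integer, and it is computable in time $2^{O(k)}s^{O(1)}$.
\item Computing $\delta_\omega t(0)$ is \#P-hard.
\item Under the exponential time hypothesis, $\delta_\omega t(0)$ is not computable in time $2^{o(k)}s^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We treat both derivatives together, writing $\delta$ for either. The ordinary derivative is the case $c=1$ of (\ref{eq:powc}), and the derivative in $\Pow$ is the case $c=0$. For each subterm $P=u^v$, introduce the function $Q=1/u$ and, if $c=1$, the function $\Lambda=\log u$. Then
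\begin{equation}\label{eq:system}
\delta_iP=vPQ\,\delta_iu+c\,P\Lambda\,\delta_iv,\qquad
\delta_iQ=-Q^2\,\delta_iu,\qquad
\delta_i\Lambda=Q\,\delta_iu .
\end{equation}
At the origin we have $P=Q=1$ and $\Lambda=0$.

We first bound the numbers involved. Regard $x_1,x_2$ and all the $P,Q,\Lambda$ as generators. Define the norm of an integer polynomial to be the sum of the absolute values of its coefficients. Every subterm is an integer polynomial in the generators, of degree at most $s$ and norm at most $2^s$.

Each differentiation rule gives a sum of at most two terms. Each of these is a first derivative of an immediate subterm, multiplied by a polynomial of degree at most $s+2$ and norm at most $2^s$. By induction on depth, the first derivatives of the generators are integer polynomials of degree $O(s^2)$ and norm $2^{O(s^2)}$. So applying $\delta_i$ to a polynomial of degree $d$ adds $O(s^2)$ to its degree and multiplies its norm by at most $d\,2^{O(s^2)}$. Hence all derivatives of order at most $k$, of subterms and of generators, take integer values of polynomial bit length at the origin.

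We tabulate these values from the leaves of $t$ upwards. At a power we treat $Q$, then $\Lambda$, then $P$, each by increasing order of the derivative. An entry $\delta_{i\alpha}$ is obtained by applying $\delta_\alpha$ to the relevant equation in (\ref{eq:system}), or to the sum or product rule, and expanding by (\ref{eq:leibniz}). This uses only earlier entries.

For $c=0$, index each table by the $2^k$ sets of positions of $\omega$. Each entry is then a sum of $O(4^k)$ products. For $c=1$, index each table by the numbers of $1$s and $2$s. There are at most $(k+1)^2$ entries, and after collecting equal terms each is a sum of $k^{O(1)}$ products with multinomial coefficients. This proves (1).

\emph{The reduction.} Let $\varphi$ be a 3-CNF formula with $m$ clauses, in which every variable occurs, and let $1\le r\le m$. Split the clauses into $r$ nonempty groups of at most $\lceil m/r\rceil$ clauses each. Let $\Sigma_j$ be the set of assignments to the variables of group $j$ that satisfy that group. Thus $|\Sigma_j|\le8^{\lceil m/r\rceil}$.

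For each variable $z$, list the groups containing it in increasing order, and form a \emph{link} $(z,i,j)$ for each consecutive pair $i<j$ in the list. There are at most $3m$ links, and we fix an order on them. The satisfying assignments of $\varphi$ correspond bijectively to the tuples $(\sigma_1,\dots,\sigma_r)\in\prod_j\Sigma_j$ that are \emph{consistent}, meaning that $\sigma_i(z)=\sigma_j(z)$ for every link $(z,i,j)$.

We use the alphabet $\{\mathsf p_1,\dots,\mathsf p_r,\mathsf a,\mathsf b\}$. Let $\omega_0$ be the concatenation, over the links $(z,i,j)$, of the \emph{cells} $\mathsf p_i\mathsf p_j\mathsf a\mathsf b$. For $\sigma\in\Sigma_l$, let $\alpha_l(\sigma)$ be the concatenation, over the links that involve $l$, of the following pairs of letters:
\[
\begin{array}{c|cc}
 & \sigma(z)\text{ true} & \sigma(z)\text{ false}\\\hline
\text{link }(z,l,j) & \mathsf p_l\mathsf a & \mathsf p_l\mathsf b\\
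\text{link }(z,i,l) & \mathsf p_l\mathsf b & \mathsf p_l\mathsf a
\end{array}
\]
For every tuple, the lengths of the words $\alpha_l(\sigma_l)$ add up to $|\omega_0|$. We claim that
\[
\sh(\omega_0;\alpha_1(\sigma_1),\dots,\alpha_r(\sigma_r))=[(\sigma_1,\dots,\sigma_r)\text{ is consistent}].
\]
We argue by induction along the cells. Suppose that, at the start of the cell of $(z,i,j)$, every reader has read exactly its pairs for the earlier links. Then each reader $l$ has either finished or is waiting for $\mathsf p_l$. The letters $\mathsf p_i$ and $\mathsf p_j$ must go to readers $i$ and $j$. Only these two readers can then take $\mathsf a$ and $\mathsf b$, and each can take only one of them. This succeeds, in exactly one way, if and only if they are waiting for different letters, that is, if and only if $\sigma_i(z)=\sigma_j(z)$. The hypothesis then holds at the start of the next cell, which proves the claim.

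Let $h$ encode the $r+2$ letters by blocks of length $2r+8$, and put
\[
\omega=h(\omega_0),\qquad
t=\prod_{l=1}^r\ \sum_{\sigma\in\Sigma_l}I_{h(\alpha_l(\sigma))}.
\]
The term $t$ is normalised. By Lemmas~\ref{lem:shuffle} and~\ref{lem:blocks}, $\delta_\omega t(0)$ is the number of satisfying assignments of $\varphi$. The instance can be written down in time polynomial in $m$ and $8^{m/r}$, and
\[
k=O(mr),\qquad s=O\bigl(mr^2\,8^{\lceil m/r\rceil}\bigr).
\]

\emph{Lower bounds.} Taking $r=m$ gives a polynomial-time reduction from counting the satisfying assignments of a 3-CNF formula. This proves (2).

For (3), suppose that some algorithm runs in time $2^{o(k)}s^C$, where $C$ is large enough to cover the cost of the reduction as well. Given $\eta>0$, fix a constant $r>6C/\eta$. For $m\ge r$ we have $k=O(m)$, so we can count the satisfying assignments of $\varphi$ in time
\[
2^{o(m)}\cdot2^{3Cm/r}\cdot m^{O(1)}=O(2^{\eta m}).
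\]
As $\eta$ was arbitrary, this contradicts the exponential time hypothesis.
\end{proof}

The two derivatives in Theorem~\ref{thm:time} are applied to the same terms, and the rule for the hard one is obtained from the rule for the easy one by deleting a summand. That summand is what makes the partials commute. Any evaluation strategy for $\sdpl$ whose cost is polynomial in the order of differentiation, in the query model of Theorem~\ref{thm:query}, must therefore rely on a law that fails in $\Pow$. Among the axioms of \cite{CGP}, the only such law is [RD.7].

\end{document}
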